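\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\top}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\essinf}{ess\,inf}

\begin{document}

\title{How close can Nash come to minimal capital?\\ Efficient decompositions of systemic risk measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Nash allocation splits a systemic risk measure into one test per bank and charges each bank the least capital that passes its test. We determine how efficient this procedure can be when the tests are fixed before the shock is specified. Capital is nonnegative, and the tests are concave functions of assets plus capital. For every coherent risk measure, and every continuous, increasing, concave aggregation function on the positive orthant that takes a positive value, we construct explicit randomized tests whose Nash allocation is unique and acceptable for every bounded shock. It is within any prescribed amount of the minimal total capital, and sequential best responses converge to it from any point that passes the tests. Randomization cannot be removed. For Average Value-at-Risk and $N\geq3$ banks, the best factor that deterministic tests can guarantee over all aggregation functions is exactly $N-1$. Among spectral risk measures with continuous distortion, it equals one only for the expectation. Finally, Eisenberg-Noe examples show that two requirements of the existing theory, self-feasibility and exact summation of the tests, each rule out efficiency.
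\end{abstract}

\section{Introduction}\label{sec:intro}

A systemic risk measure tells a regulator which vectors of bank capital make the financial system acceptable. Supervision, however, takes place one bank at a time. \citet{af2025} connect these two levels by a game. They write the aggregation function of the system as a sum of $N$ pieces, assign one piece to each bank as its test, and let each bank hold the least capital that passes its test given the capital of the others. Every equilibrium of this game, called a \emph{Nash allocation}, is acceptable for the system.

Two questions decide whether this construction can replace a central planner.
\begin{itemize}
\item \textbf{Which tests should be used?} The decomposition is an input to the game. The uniqueness theorem of \citet{af2025} needs each test to respond to the bank's own capital more than $N-1$ times as strongly as to that of any other bank, and their mean-field example shows that natural decompositions can fail this condition. For general aggregation functions, they leave the computation of a good decomposition open.
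\item \textbf{How much capital is wasted?} In their numerical studies, the Nash allocation needs little more than the minimal acceptable total. No general bound is given.
\end{itemize}
We treat these as one design problem. The regulator announces the tests once, and the equilibrium must be nearly optimal for every shock. We work with sensitive systemic risk measures, in which the aggregation function and the tests are increasing concave functions of assets plus capital. Assets and capital are nonnegative, and the tests may sum to less than the aggregation function.

This work makes three contributions.
First, we give a \textbf{universal efficient decomposition} (Theorem~\ref{thm:main}). The test of bank $i$ is the system-wide test, averaged over small exponential perturbations of all balance sheets, with the perturbation of bank $i$ held at its worst value. For every coherent risk measure and every aggregation function, the resulting game has exactly one Nash allocation. Its total exceeds the minimum by at most $(2N+1)\eps$, where the scale $\eps$ of the perturbations is arbitrary. No smoothness or weak-interaction assumption is needed. The reason is that the $N$ tests are, up to a common positive factor, the partial derivatives of one convex potential.

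Second, we find the \textbf{exact cost of determinism} for Average Value-at-Risk. Up to an arbitrarily small additive error, deterministic tests can always guarantee $N-1$ times the minimal capital (Theorem~\ref{thm:upper}). For $N\geq3$ and any level $\alpha\in(0,1)$, no smaller factor can be guaranteed for all aggregation functions (Theorem~\ref{thm:lower}). For $N\geq3$, the expectation is the only spectral risk measure with continuous distortion for which deterministic tests always achieve the factor one (Theorem~\ref{thm:class}).

Third, we show that \textbf{two further departures from the original framework are necessary} (Theorem~\ref{thm:EN}). \citet{af2025} require that each bank can pass its test by its own efforts and that the tests sum exactly to the aggregation function. Our tests need not have either property. For suitable Eisenberg-Noe systems, either one alone prevents efficiency, even with randomization.

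Section~\ref{sec:literature} discusses related work, and Section~\ref{sec:background} sets up the model. Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:det} treats deterministic tests, with one proof deferred to Appendix~\ref{app:class}. Section~\ref{sec:EN} turns to Eisenberg-Noe systems, and Section~\ref{sec:conclusion} concludes.

\subsection{Literature Review and Equilibrium Design}\label{sec:literature}

Our benchmark, the acceptable allocation of minimal total capital, is that of \citet{frw2017} and \citet{armenti2018}. For sums of utilities, \citet{biagini2020,biagini2021} show that systemic optima also solve the individual problems of the banks. Those problems use prices and budgets derived from the optimum for the given shock. Here the tests do not depend on the shock.

Giving every bank the same test produces a game with a shared constraint \citep{rosen1965,bk2023}. Such games have optimal equilibria, but can also have arbitrarily inefficient ones \citep{kulkarni2019}. \citet{lm2014} remove the inefficient equilibria by redesigning utilities and adding state variables. In our setting the objectives are fixed, since each bank minimizes its own capital, and only the constraints can be designed. The efficiency criterion is the price of anarchy of \citet{kp1999}, optimized over protocols as in \citet{crv2010}.

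Several ingredients are borrowed. Selecting an equilibrium by noise goes back to the smoothed demand game of \citet{nash1953}; see also \citet{carlsson1991}. The gain from letting shares sum to less than the whole is familiar from \citet{holmstrom1982}, and the first version of \citet{af2025} allowed it. The potential \citep{ms1996} that we obtain is the logarithmic barrier of \citet{fm1968}. It arises from the classical identity $\E[\varphi(\xi)]-\varphi(0)=\E[\varphi'(\xi)]$ for a standard exponential $\xi$. Evaluating the system given the distress of one bank is in the spirit of CoVaR \citep{ab2016}, and our deterministic tests implement the cheapest cost avoider principle of \citet{calabresi1970}. To our knowledge, the decomposition of Section~\ref{sec:main} and the bounds of Sections~\ref{sec:det} and~\ref{sec:EN} are new.

\section{Background and Notation}\label{sec:background}

There are $N\geq2$ banks, indexed by $[N]=\{1,\dots,N\}$. We write $e_i$ for the unit vectors, $\one$ for the vector of ones, and $|\cdot|$ for the Euclidean norm. The vector $(t,m_{-i})$ is $m$ with its $i$th entry replaced by $t$. Inequalities, positive parts, and essential infima of vectors are taken componentwise, and ``increasing'' is meant in the weak sense. The probability space $(\Omega,\mathcal F,\Pr)$ is atomless.

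\subsection{Monetary Risk Measures}

Let $\rho\colon L^\infty(\R)\to\R$ be a coherent risk measure. It is convenient to work with $\U:=-\rho$. This functional is increasing, superadditive, and positively homogeneous, and it satisfies $\U(Z+c)=\U(Z)+c$ for $c\in\R$. In particular, it is concave and $1$-Lipschitz.

We call $\rho$ \textbf{spectral} if $\U(Z)=\int_0^1 q_Z\,d\psi$, where $q_Z$ is the quantile function of $Z$ and the distortion $\psi$ is continuous, increasing, and concave with $\psi(0)=0$ and $\psi(1)=1$; see \citet{acerbi2002} and \citet[Chapter~4]{fs2016}. We call it a \textbf{tail} risk measure if, in addition, $\psi(\alpha)=1$ for some $\alpha<1$. Average Value-at-Risk $\mathrm{AVaR}_\alpha$ has $\psi(u)=\min\{u/\alpha,1\}$, and $\alpha=1$ gives the expectation.

An ordered partition $A_0,\dots,A_k$ of $\Omega$ has \emph{weights} $w_l:=\psi(\Pr(A_0\cup\dots\cup A_l))-\psi(\Pr(A_0\cup\dots\cup A_{l-1}))$. If $\rho$ is spectral and $Z$ equals the constant $Z_l$ on $A_l$, then
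\begin{equation}\label{eq:spectral}
\U(Z)\leq\sum_{l}w_lZ_l,\quad\text{with equality if }Z_0\leq\dots\leq Z_k.
\end{equation}

\subsection{Systemic Risk Measures}

\begin{definition}\label{def:agg}
An \textbf{aggregation function} is a continuous, increasing, concave function $\Lambda\colon\R^N_+\to\R$ such that $\Lambda(M\one)>0$ for some $M>0$.
\end{definition}

A \emph{shock} $X$ and a \emph{position} $Y$ are elements of $L^\infty(\R^N_+)$. Capital $m\in\R^N_+$ turns the shock $X$ into the position $X+m$. A position $Y$ is \emph{acceptable} if $\U(\Lambda(Y))\geq0$. The systemic risk measure and the minimal total capital are
\[
R(X):=\{m\in\R^N_+\mid X+m\text{ is acceptable}\},\qquad v(X):=\min_{m\in R(X)}\one^\T m.
\]
The set $R(X)$ is closed and contains $M\one$, so the minimum is attained and $v(X)\leq NM$.

\begin{remark}
For aggregation functions on $\R^N_+$, the sensitive model of \citet{af2025} imposes $m\geq-\essinf X$ in place of $m\geq0$. Replacing $X$ by $X-\essinf X$ reduces it to our model, so our positive results apply to it. Our lower bounds concern the model as formulated here.
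\end{remark}

\subsection{Decompositions and Nash Allocations}

Let $\xi$ be a random vector on an auxiliary probability space, with expectation $\E_\xi$.

\begin{definition}\label{def:dec}
A \textbf{decomposition} of $\Lambda$ consists of a vector $b\in\R^N_+$ and functions $\Lambda_i(\cdot\,;\xi)\colon b+\R^N_+\to\R$, $i\in[N]$. These are continuous, increasing, and concave for each value of $\xi$, and their means $\bar\Lambda_i(y):=\E_\xi[\Lambda_i(y;\xi)]$ are finite and satisfy $\sum_i\bar\Lambda_i\leq\Lambda$ on $b+\R^N_+$. The decomposition is called
\begin{itemize}
\item \textbf{deterministic} if it does not depend on $\xi$;
\item \textbf{exact} if $b=0$ and $\sum_i\bar\Lambda_i=\Lambda$;
\item \textbf{self-feasible} if there is $\bar t$ such that $\bar\Lambda_i(y)>0$ whenever $y\geq b$ and $y_i\geq\bar t$.
\end{itemize}
\end{definition}

The single-element decompositions in \citet[Corollary~3.16]{af2025} have all three properties. Bank $i$ \emph{passes} at a position $Y$ if
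\begin{equation}\label{eq:test}
Y\geq b\quad\text{and}\quad\E_\xi\big[\U(\Lambda_i(Y;\xi))\big]\geq0,
\end{equation}
and it \emph{fails} otherwise. Thus the supervisor computes a risk figure for each draw of $\xi$ and then averages. In the deterministic case, \eqref{eq:test} is the usual condition $\rho(\Lambda_i(Y))\leq0$.

\begin{definition}\label{def:nash}
A vector $m\in\R^N_+$ is a \textbf{Nash allocation} for the shock $X$ if, for every $i\in[N]$,
\[
m_i=\min\{t\geq0\mid\text{bank $i$ passes at }X+(t,m_{-i})\}.
\]
A decomposition is \textbf{$(\beta,\eps)$-efficient} if every shock $X$ has a Nash allocation and every Nash allocation $m$ for $X$ satisfies $\one^\T m\leq\beta v(X)+\eps$.
\end{definition}

Call bank $i$ \emph{critical} at $Y$ if it passes at $Y$ and fails at $Y-te_i$ for every $t>0$.

\begin{lemma}\label{lem:basic}
Fix a decomposition and a position $Y$.
\begin{enumerate}
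\item[(a)] If all banks pass at $Y$, then $Y$ is acceptable. In particular, Nash allocations lie in $R(X)$.
\item[(b)] If the decomposition is $(\beta,\eps)$-efficient and $Y$ is acceptable, then all banks pass at $Y+\eps\one$.
\item[(c)] Suppose that all banks pass at $Y$, that $m\in\R^N_+$ satisfies $m\leq Y$, and that every bank with $m_i>0$ is critical at $Y$. Then $m$ is a Nash allocation for $Y-m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Jensen's inequality gives $\E_\xi[\U(\Lambda_i(Y;\xi))]\leq\U(\bar\Lambda_i(Y))$. This is a finite-dimensional statement when $Y$ takes finitely many values, and the general case follows by uniform approximation and dominated convergence. Summing over $i$ and using superadditivity proves (a). For (b), note that $v(Y)=0$, so the shock $Y$ has a Nash allocation $m\leq\eps\one$, and the tests are monotone. Part (c) restates Definition~\ref{def:nash}.
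\end{proof}

\section{Efficient Nash Allocation Rules}\label{sec:main}

\subsection{The Exponential Decomposition}

Fix $\eps>0$. Let $\xi_1,\dots,\xi_N$ be independent standard exponential random variables, and let $\xi^i:=\xi-\xi_ie_i$ be the vector $\xi$ with its $i$th entry set to zero. Define $\tau(t):=t+\eps(1-e^{-t})$ for $t\geq0$, and apply $\tau$ to vectors componentwise. This function is increasing, strictly concave, and Lipschitz, with $t\leq\tau(t)\leq t+\eps$. Its only purpose is to break ties. The \textbf{exponential decomposition} is
\begin{equation}\label{eq:expdec}
\Lambda_i(y;\xi):=\frac1N\,\Lambda\big(\tau(y-2\eps\one+\eps\xi^i)\big),\qquad y\geq b:=2\eps\one.
\end{equation}
These functions are continuous, increasing, and concave in $y$. They are integrable because $\Lambda$ grows at most linearly. By Jensen's inequality,
\begin{equation}\label{eq:dom}
N\bar\Lambda_i(y)\leq\Lambda\big(y-\eps\one+\eps\,\E_\xi[\xi^i]\big)\leq\Lambda(y).
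\end{equation}
Hence \eqref{eq:expdec} is a decomposition. It depends on neither the shock nor the risk measure.

Given a shock $X$, put $\ell:=(2\eps\one-\essinf X)^+$, and define for $m\geq\ell$
\[
f(m):=\U\big(\Lambda(\tau(X+m-2\eps\one))\big),\qquad G(m):=\E_\xi[f(m+\eps\xi)],\qquad G_i(m):=\E_\xi[f(m+\eps\xi^i)].
\]
For $m\in\R^N_+$, bank $i$ passes at $X+m$ if and only if $m\geq\ell$ and $G_i(m)\geq0$.

\subsection{Existence, Uniqueness, and Efficiency}

\begin{theorem}[Universal efficiency]\label{thm:main}
Let $\rho$ be a coherent risk measure, $\Lambda$ an aggregation function, and $\eps>0$. Under the exponential decomposition, the following hold for every shock $X$.
\begin{enumerate}
\item There is exactly one Nash allocation $r(X)$. It is the unique minimizer of the convex function
\[
\Phi(m):=\one^\T m-\eps\log G(m)\quad\text{on}\quad O:=\{m\geq\ell\mid G(m)>0\}.
\]
\item It holds that $r(X)\in R(X)$ and $v(X)\leq\one^\T r(X)\leq v(X)+(2N+1)\eps$.
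\item Start from any capital vector at which all banks pass, and let the banks update to their best responses in cyclic order. The updates are well defined and converge to $r(X)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The function $f$ is continuous, increasing, and concave, grows at most linearly, and is positive at $(M+2\eps)\one$. By dominated convergence and $G,G_i\geq f$, the functions $G$ and $G_i$ have the same properties.
\begin{itemize}
\item \textbf{The tests are derivatives of a potential:} Integrating over $\xi_i$ last gives
\begin{equation}\label{eq:avg}
G(m)=\frac1\eps\int_{m_i}^\infty G_i(t,m_{-i})\,e^{-(t-m_i)/\eps}\,dt.
\end{equation}
Therefore $G$ is continuously differentiable on $\ell+\R^N_+$, with one-sided derivatives on the boundary, and
\begin{equation}\label{eq:key}
\eps\,\partial_iG=G-G_i.
\end{equation}
Let $W(m):=G(m)e^{-\one^\T m/\eps}$, so that $W=e^{-\Phi/\eps}$ on $O$. By \eqref{eq:key},
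\begin{equation}\label{eq:grad}
\partial_iW(m)=-\frac1\eps\,G_i(m)\,e^{-\one^\T m/\eps},\qquad\partial_i\Phi=\frac{G_i}{G}\ \text{ on }O.
\end{equation}

\item \textbf{If all banks pass at $X+m$, then $m\in O$:} We have $G(m)\geq G_i(m)\geq0$ for all $i$. If $G(m)=0$, then \eqref{eq:key} gives $\nabla G(m)=0$. Concavity would then force $G\leq0$ everywhere, which is false.

\item \textbf{Best responses:} Let $m\in O$. By \eqref{eq:avg}, the increasing concave function $t\mapsto G_i(t,m_{-i})$ takes a positive value. Hence there is a least $t^*\geq\ell_i$ at which it is nonnegative, and $t^*$ is the best response of bank $i$. The function is negative for $t<t^*$ and, by concavity, positive for $t>t^*$. By \eqref{eq:grad}, the point $B_i(m):=(t^*,m_{-i})$ is the unique maximizer of $W$ along the $i$th coordinate through $m$.

\item \textbf{Existence:} By the last two steps, the Nash allocations are the points of $O$ that minimize $\Phi$ in each coordinate separately. The function $\Phi$ is convex and continuously differentiable, and $O$ is convex and relatively open in the product set $\ell+\R^N_+$. These points are therefore exactly the global minimizers of $\Phi$. One exists because $W$ is continuous, positive somewhere, and vanishes at infinity.

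\item \textbf{Uniqueness:} Suppose that $m\neq m'$ are minimizers, with midpoint $\bar m$. Then $\bar m$ is a minimizer too, so
\[
G(\bar m)=\sqrt{G(m)G(m')}\leq\tfrac12\big(G(m)+G(m')\big).
\]
Since $f$ is concave and continuous and $\xi$ has full support in $\R^N_+$, it follows that
\begin{equation}\label{eq:flat}
f(\bar m+z)=\tfrac12\big(f(m+z)+f(m'+z)\big)\quad\text{for every }z\in\R^N_+.
\end{equation}
Choose $i$ with $m_i\neq m_i'$, so that $\bar m_i>\ell_i$. Fix $z\in\R^N_+$ and write $X':=X+z-2\eps\one$. As $X'$ is bounded and $\tau$ is strictly concave and Lipschitz, there is a constant $\delta\in(0,\bar m_i-\ell_i)$ with
\[
\tau(X'+\bar m-\delta e_i)\geq\tfrac12\big(\tau(X'+m)+\tau(X'+m')\big).
\]
Monotonicity, concavity, and \eqref{eq:flat} give $f(\bar m+z-\delta e_i)\geq f(\bar m+z)$. The increasing concave function $t\mapsto f(\bar m+z+te_i)$ is thus constant on $[-\delta,\infty)$. Since $z$ is arbitrary, $G_i(\bar m)=G(\bar m)$, that is, $\partial_i\Phi(\bar m)=1$. This contradicts the optimality of $\bar m$, because $\bar m_i>\ell_i$.

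\item \textbf{Efficiency:} Write $m=r(X)$. Lemma~\ref{lem:basic}(a) gives $m\in R(X)$. Let $m^*$ attain $v(X)$ and put $m':=m^*+2\eps\one\geq\ell$. Then $G(m')\geq f(m')\geq0$. The optimality of $m$ and \eqref{eq:grad} give $\sum_iG_i(m)(m'_i-m_i)\geq0$. By concavity and \eqref{eq:key},
\[
0\leq G(m')\leq G(m)+\nabla G(m)^\T(m'-m)\leq G(m)\Big(1+\frac{\one^\T(m'-m)}{\eps}\Big).
\]
Since $G(m)>0$, we obtain $\one^\T m\leq\one^\T m'+\eps=v(X)+(2N+1)\eps$.

\item \textbf{Convergence:} The starting point $m^0$ lies in $O$, so $K:=\{m\geq\ell\mid W(m)\geq W(m^0)\}$ is a compact subset of $O$. Each $B_i$ maps $K$ into itself. It is continuous, since any cluster point of $B_i(m^k)$ along a sequence $m^k\to m$ maximizes $W$ along the $i$th coordinate through $m$. Moreover, $W(B_i(m))\geq W(m)$, with equality only if $B_i(m)=m$. Let $B:=B_N\circ\dots\circ B_1$. The values $W(B^k(m^0))$ increase to a limit, so every cluster point $\bar m$ of $(B^k(m^0))_k$ satisfies $W(B(\bar m))=W(\bar m)$. Hence $\bar m$ is fixed by every $B_i$ and equals $r(X)$. The intermediate updates converge by continuity.\qedhere
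\end{itemize}
\end{proof}

\begin{corollary}\label{cor:main}
In the setting of Theorem~\ref{thm:main}, the following hold.
\begin{enumerate}
\item If $\rho$ is the negative of the expectation, then the deterministic decomposition $(\bar\Lambda_i)_{i\in[N]}$ has the same Nash allocation and best responses.
\item If $m\in\R^N_+$ and at least one bank passes at $X+m$, then $\one^\T m\geq\one^\T r(X)-(2N+1)\eps$.
\end{enumerate}
\end{corollary}

\begin{proof}
The first claim is Fubini's theorem. For the second, \eqref{eq:dom} and Jensen's inequality show that $m\in R(X)$, so $\one^\T m\geq v(X)$.
\end{proof}

By the second claim, no coalition can save more than $(2N+1)\eps$ while passing its tests, even if it shares capital among its members or gives capital to outsiders.

\begin{remark}
Identity \eqref{eq:key} explains the construction. The distress of bank $i$ lowers the systemic figure by $G-G_i$, which is exactly $\eps$ times the marginal value of its capital. In equilibrium, every bank above its floor $\ell_i$ has $G_i=0$. All these banks then have the same marginal value $G/\eps$, which is the planner's first-order condition. The slack $G$ in the systemic constraint takes the place of a price.
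\end{remark}

\begin{remark}
Theorem~\ref{thm:main} covers the Eisenberg-Noe aggregation function for every network in Section~\ref{sec:EN}. It also covers the mean-field and scenario-dependent aggregation functions of \citet{af2025} whenever they satisfy Definition~\ref{def:agg}; decomposing the latter was left open there. Rescaling the coordinates replaces total capital by any positively weighted sum.
\end{remark}

\section{Deterministic Decompositions}\label{sec:det}

For a nonlinear risk measure, the average over $\xi$ in \eqref{eq:test} cannot be moved inside $\U$. We now determine what deterministic tests can achieve.

\subsection{The Add-On Decomposition}

For $\delta>0$, the \textbf{add-on decomposition} asks that the system survive a further loss of $\delta$ at bank $i$:
\[
\Lambda_i(y):=\frac1N\Lambda(y-\delta e_i),\qquad y\geq2\delta\one.
\]

\begin{theorem}[Upper bound]\label{thm:upper}
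For every coherent risk measure and every aggregation function, the add-on decomposition is $(N-1,3N\delta)$-efficient.
\end{theorem}

\begin{proof}
In this proof, $f(m):=\U(\Lambda(X+m))$, $F_i(m):=f(m-\delta e_i)$, and $\ell:=(2\delta\one-\essinf X)^+$. For $m\geq\ell$, the point $m-\delta e_i$ is interior to the domain of $f$.
\begin{itemize}
\item \textbf{The most binding test belongs to the most effective bank:} Suppose that $m\geq\ell$ and $F_i(m)=\min_jF_j(m)\leq0$. Let $a$ be a supergradient of $f$ at $m-\delta e_i$. Then $a\geq0$, and $a\neq0$ because $\sup f>0$. From $0\leq F_j(m)-F_i(m)\leq\delta(a_i-a_j)$ we get $a_i=\max_ja_j>0$. If $m'\geq\ell$ and $f(m')\geq0$, then $a^\T(m'-m+\delta e_i)\geq0$, and therefore
\begin{equation}\label{eq:star}
m_i-m_i'\leq\delta+\sum_j(m_j'-m_j)^+.
\end{equation}
Since $a_i>0$, bank $i$ is critical if $F_i(m)=0$. Consequently, $m$ is a Nash allocation if and only if
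\begin{equation}\label{eq:ncp}
m\geq\ell,\qquad F(m)\geq0,\qquad(m-\ell)^\T F(m)=0.
\end{equation}

\item \textbf{Existence:} Let $K:=\{m\geq\ell\mid\one^\T(m-\ell)\leq C\}$. By Brouwer's theorem, some $m\in K$ equals the projection of $m-F(m)$ onto $K$. It then minimizes $u\mapsto F(m)^\T u$ over $K$. If $F(m)\geq0$, then \eqref{eq:ncp} holds. Otherwise, $\one^\T(m-\ell)=C$ and every $i$ with $m_i>\ell_i$ attains $\min_jF_j(m)<0$. For large $C$, this contradicts \eqref{eq:star} with any fixed $m'$.

\item \textbf{Efficiency:} Let $m$ be a Nash allocation and let $m^*$ attain $v(X)$. Put $m':=m^*+\ell$ and $S:=\sum_j(m'_j-m_j)^+\leq v(X)$. Inequality \eqref{eq:star} applies to every $i$ with $m_i>m_i'$, and there are at most $N-1$ such banks if $S>0$. Thus $\one^\T(m-m')\leq N\delta+(N-2)S$. As $\one^\T\ell\leq2N\delta$, the claim follows.\qedhere
\end{itemize}
\end{proof}

For two banks, deterministic tests are therefore efficient up to an arbitrarily small error.

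\subsection{Lower Bounds}

Each deterministic test is evaluated on its own worst scenarios. Many banks can then each pay to cover a different scenario, although capital at one other bank would cover all of them. The next theorem shows that no choice of tests avoids this.

\begin{theorem}[Matching lower bound]\label{thm:lower}
Let $N\geq3$ and let $\rho$ be a tail spectral risk measure, for example $\mathrm{AVaR}_\alpha$ with $\alpha\in(0,1)$. For every $\beta\in[1,N-1)$, there exist a Lipschitz aggregation function $\Lambda$ and $\eps>0$ such that no deterministic decomposition of $\Lambda$ is $(\beta,\eps)$-efficient.
\end{theorem}

\begin{proof}
Let $n:=N-1$, $\alpha:=\min\{u\mid\psi(u)=1\}$, and $\eta:=\min\{\alpha/2,(1-\alpha)/n\}$. Put $w:=\psi(\alpha-\eta)\in[\frac12,1)$ and $\theta:=w/(1-w)\geq1$. Partition $\Omega$ into $A_0,\dots,A_n$ with $\Pr(A_0)=\alpha-\eta$ and $\Pr(A_l)\geq\eta$ for $l\geq1$. If $Z$ equals $Z_l$ on $A_l$ and $Z_0$ is its smallest value, then
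\begin{equation}\label{eq:tail}
\U(Z)=(1-w)\Big(\theta Z_0+\min_{l\geq1}Z_l\Big).
\end{equation}
\begin{itemize}
\item \textbf{Construction:} Choose $\kappa>0$ with $2N^2\kappa<1-\beta/n$. Let $z:=3\cdot\one$ and
\[
\Lambda(y):=\min\Big\{\theta+1-|(2\cdot\one-y)^+|,\ \frac\kappa\theta\,\one^\T(y-z)-1\Big\},
\]
so that $\Lambda(z)=-1$. Take $H\geq3$ so large that the first term is the minimum whenever some coordinate of $y\in\R^N_+$ is at least $H-1$. For a pair $i\neq j$ and $s\in\R^N_+$ supported on $\{i,j\}$ with $|s|\leq\frac32$, the \emph{state} $y^{ij}(s)$ has coordinates $2-s_i$ and $2-s_j$ at $i$ and $j$, and $H$ elsewhere. As $N\geq3$, we have $\Lambda(y^{ij}(s))=\theta+1-|s|$.

Write $\langle y^1,\dots,y^n\rangle$ for the position equal to $z$ on $A_0$ and to $y^l$ on $A_l$, and abbreviate $\langle y\rangle:=\langle y,\dots,y\rangle$. By \eqref{eq:tail}, $\langle y^{ij}(s)\rangle$ is acceptable if and only if $|s|\leq1$, and $\langle y^{ij}(s)\rangle-\kappa^2\one$ is acceptable if $|s|\leq\frac12$. Suppose that some deterministic decomposition is $(\beta,\kappa^2)$-efficient.

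\item \textbf{Reduction to single states:} Lemma~\ref{lem:basic}(b) shows that $z\geq b$. Applied to constant positions, it also shows that each $\Lambda_k$ is defined and nonnegative at every state and at $z+He_k$. Let $J:=\{k\mid\Lambda_k(z)<0\}$, which is nonempty because $\Lambda(z)<0$. For $k\in J$, set
\[
T_k(y):=\Lambda_k(y)+\theta\Lambda_k(z).
\]
By \eqref{eq:tail}, all banks pass at $Y=\langle y^1,\dots,y^n\rangle$ if and only if $T_k(y^l)\geq0$ for all $k\in J$ and all $l$. Call a state $y$ a \emph{boundary state} if $\min_{k\in J}T_k(y)=0$, and call the banks attaining this minimum \emph{tight} at $y$. Boundary states have $|s|\leq1$ by Lemma~\ref{lem:basic}(a).

For $k\in J$, concavity and $\Lambda_k(z)<0\leq\Lambda_k(z+He_k)$ imply $\Lambda_k(z-te_k)<\Lambda_k(z)$ for all $t>0$ with $z-te_k\geq b$. Hence, if $y^1,\dots,y^n$ are boundary states, every bank that is tight at one of them is critical at $Y$.

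\item \textbf{A comparison inequality:} Let $y^1,\dots,y^n$ be boundary states with parameters $s^1,\dots,s^n$. Let $m,m'\in\R^N_+$ have totals at most one. Suppose that each bank with $m_k>0$ is tight at some $y^l$, and that $(s^l)^\T m'\geq(s^l)^\T m$ for every $l$. We claim that
\begin{equation}\label{eq:compare}
\one^\T m\leq\beta\,\one^\T m'+2N^2\kappa.
\end{equation}
By Lemma~\ref{lem:basic}(c), $\kappa m$ is a Nash allocation for $X:=Y-\kappa m$. Consider instead the position $Y':=X+\kappa m'+2\kappa^2\one$. On $A_0$, we have $\Lambda(Y')\geq-1-\kappa^2/\theta$. For $l\geq1$, let $d$ be the restriction of $m'-m$ to the pair that defines $y^l$. Then $(s^l)^\T d\geq0$ and $|d|^2\leq2$, so
\[
|s^l-\kappa d|\leq\sqrt{1+2\kappa^2}\leq1+\kappa^2.
\]
Since $|(u-t\one)^+|\leq(|u|-t)^+$ for every vector $u$ and $t\geq0$, we get $\Lambda(Y')\geq\theta+\kappa^2$ on $A_l$. By \eqref{eq:tail} and monotonicity, $Y'$ is acceptable. Efficiency now gives $\kappa\one^\T m\leq\beta(\kappa\one^\T m'+2N\kappa^2)+\kappa^2$, which implies \eqref{eq:compare}.

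\item \textbf{Every pair of banks is tight at a common state:} Fix a pair $\{i,j\}$. The set of $s$ with $\min_{k\in J}T_k(y^{ij}(s))\geq0$ is compact, convex, and downward closed in the quadrant. By Lemma~\ref{lem:basic}(a) and (b), it lies between the quarter discs of radii $\frac12$ and $1$. Reflecting it in the two axes gives a convex body with the origin in its interior. Its outer boundary is therefore a continuous arc from one axis to the other, and this arc consists of boundary states.

If bank $k$ is tight at a point $s$ of the arc, then $s_k>0$. Otherwise, \eqref{eq:compare} with $m=e_k$ and $m'=0$ would give $1\leq2N^2\kappa$. Thus the arc is covered by the two closed sets on which $i$ and $j$ are tight, and each of them contains one endpoint. By connectedness, both banks are tight at some point $s^{ij}=s^{ji}$, whose entries at $i$ and $j$ are positive.

\item \textbf{Combining the states:} Let $t_{ij}:=s^{ij}_j/s^{ij}_i$. Since $t_{ij}t_{ji}=1$, we have $t_{ij}+t_{ji}\geq2$. Hence some bank $j$ satisfies $\Sigma:=\sum_{i\neq j}t_{ij}\geq n$. Use the $n$ states $y^{ij}(s^{ij})$, $i\neq j$, together with
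\[
m:=\frac1\Sigma\sum_{i\neq j}t_{ij}e_i,\qquad m':=\frac1\Sigma e_j.
\]
Then $(s^{ij})^\T m=s^{ij}_j/\Sigma=(s^{ij})^\T m'$ for each $i\neq j$. Now \eqref{eq:compare} gives $1\leq\beta/n+2N^2\kappa$, contrary to the choice of $\kappa$.\qedhere
\end{itemize}
\end{proof}

Some loss remains for every other nonlinear spectral risk measure, however close it is to the expectation. The proof is given in Appendix~\ref{app:class}.

\begin{theorem}[Characterization]\label{thm:class}
Let $N\geq3$ and let $\rho$ be a spectral risk measure with continuous distortion. The following are equivalent.
\begin{enumerate}
\item $\rho$ is the negative of the expectation.
\item For every $\kappa>0$, every aggregation function has a deterministic $(1+\kappa,\kappa)$-efficient decomposition.
\end{enumerate}
\end{theorem}

\subsection{Randomizing the Shock}

One may suspect that the gap between Theorems~\ref{thm:main} and~\ref{thm:lower} is due only to averaging outside the risk measure. For Average Value-at-Risk and Lipschitz aggregation functions, efficiency is also restored by adding noise to the shock and applying the risk measure to the total randomness. We do not claim uniqueness in this variant.

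\begin{proposition}\label{prop:inside}
Let $\rho=\mathrm{AVaR}_\alpha$ with $\alpha\in(0,1)$, let $\Lambda$ be a Lipschitz aggregation function, and let $\eps>0$. There is $\delta>0$ with the following property. Let $X$ be any shock, and let $V$ be independent of $X$ and uniform on $[0,\eps]^N$. Then the add-on decomposition has a Nash allocation for $X-V$, and every such allocation $m$ satisfies $m\in R(X)$ and $\one^\T m\leq v(X)+(N+1)\eps$.
\end{proposition}

\begin{proof}
Definition~\ref{def:nash} and the first two steps in the proof of Theorem~\ref{thm:upper} need only that the shock is bounded. We use them, and their notation, for $X-V$. Thus a Nash allocation $m$ exists and satisfies \eqref{eq:ncp}. It lies in $R(X)$ by monotonicity.

Let $L$ be a Lipschitz constant of $\Lambda$. By \citet{ru2002}, $f=\max_{t\in\R}f_t$, where
\[
f_t(u):=t-\frac1\alpha\E\big[(t-\Lambda(X-V+u))^+\big].
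\]
As a function of $u_i$, $f_t$ is a moving average of length $\eps$ of an $(L/\alpha)$-Lipschitz function. So $\partial_if_t$ is $2C$-Lipschitz in $u_i$, where $C:=L/(\alpha\eps)$. Let $g$ be a supergradient of $f$ at $m$, and choose $t$ with $f_t(m)=f(m)$. Since $f_t\leq f$, we have $g_i=\partial_if_t(m)$, and hence
\[
f(m)-\delta g_i-C\delta^2\leq F_i(m)\leq f(m)-\delta g_i.
\]
Put $\lambda:=f(m)/\delta$. By \eqref{eq:ncp}, $g_i\leq\lambda$ for all $i$, and $g_i\geq\lambda-C\delta$ whenever $m_i>\ell_i$. Moreover, $\Lambda(M\one)\leq f(m+M\one)\leq\lambda(\delta+NM)$. For $\delta\leq1$, this gives $\lambda\geq\lambda_0:=\Lambda(M\one)/(1+NM)$.

Let $m^*$ attain $v(X)$ and put $m':=m^*+(\eps+2\delta)\one\geq\ell$. Then
\[
0\leq f(m')\leq\lambda\delta+\lambda\one^\T(m'-\ell)-(\lambda-C\delta)\one^\T(m-\ell).
\]
It follows that $(1-C\delta/\lambda_0)\one^\T m\leq v(X)+N\eps+(2N+1)\delta$. As $v(X)\leq NM$, a small $\delta$ that does not depend on $X$ gives the claim.
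\end{proof}

\section{Case Study: Eisenberg-Noe Aggregation}\label{sec:EN}

Suppose that bank $i$ owes $\bar p_{ij}\geq0$ to bank $j$, with $\bar p_{ii}=0$, and owes $\bar p_{i0}>0$ to society. Let $\bar p_i:=\sum_{j=0}^N\bar p_{ij}$ and $\pi_{ij}:=\bar p_{ij}/\bar p_i$. For $y\in\R^N_+$, the equations
\[
p_i(y)=\min\Big\{\bar p_i,\ y_i+\sum_{j\in[N]}\pi_{ji}p_j(y)\Big\},\qquad i\in[N],
\]
have a unique solution, which is increasing, concave, and Lipschitz in $y$ \citep[Theorem~2 and Lemma~5]{en2001}. For $\gamma\in(0,1)$, the function
\[
\Lambda^{EN}(y):=\sum_{i\in[N]}\big(\pi_{i0}p_i(y)-\gamma\bar p_{i0}\big)
\]
is thus an aggregation function. Its maximum $c:=(1-\gamma)\sum_i\bar p_{i0}$ is the loss that society tolerates. If bank $j$ has no external assets and all other banks pay in full, then society loses $d_j:=\pi_{j0}(\bar p_j-\sum_k\bar p_{kj})^+$.

Theorem~\ref{thm:main} gives a unique and nearly minimal Nash allocation for every such network. The next result shows that this would fail under either of the remaining requirements in Definition~\ref{def:dec}. It allows randomized tests and includes the expectation.

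\begin{theorem}\label{thm:EN}
Let $\Lambda=\Lambda^{EN}$ and $\rho=\mathrm{AVaR}_\alpha$ with $\alpha\in(0,1]$.
\begin{enumerate}
\item Suppose that $d_1\geq d_2>c$. If $\eps<(d_2-c)/2$, then no self-feasible decomposition is $(\beta,\eps)$-efficient, for any finite $\beta$.
\item Suppose that there are no interbank obligations, $\bar p_{i0}=1$ for all $i$, and $c=N(1-\gamma)<1$. For every $\beta\in[1,1/(1-\gamma))$, there is $\eps>0$ such that no exact decomposition is $(\beta,\eps)$-efficient.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix an event $A$ with $\Pr(A)=\alpha$. We use only positions $Y$ that equal a constant $\bar y$ outside $A$ and satisfy $Y\leq\bar y$. For these, $\U(h(Y))=\E[h(Y)\mid A]$ for every continuous increasing $h$. In particular, bank $i$ passes at $Y\geq b$ if and only if $\E[\bar\Lambda_i(Y)\mid A]\geq0$.
\begin{itemize}
\item \textbf{Self-feasible decompositions:} Suppose that one is $(\beta,\eps)$-efficient. Enlarge $\bar t$ so that it exceeds every $\bar p_k$ and $b_k$. At $(\bar t+\eps)\one$, the values $\bar\Lambda_k$ are positive and sum to at most $c$. Hence $\bar\Lambda_j((\bar t+\eps)\one)\leq c/2$ for some $j\in\{1,2\}$. Choose $B\subseteq A$ with $\Pr(B\mid A)=c/d_j$. Let $Y$ equal $\bar t(\one-e_j)$ on $B$ and $\bar t\one$ elsewhere. Then $\E[\Lambda(Y)\mid A]=0$, so all banks pass at $Y+\eps\one$ by Lemma~\ref{lem:basic}(b). On $B$, self-feasibility of the other tests gives $\bar\Lambda_j(Y+\eps\one)\leq\Lambda(Y+\eps\one)\leq c-d_j+\eps$. Therefore
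\[
0\leq\frac{c}{d_j}(c-d_j+\eps)+\Big(1-\frac c{d_j}\Big)\frac c2,
\]
which means that $\eps\geq(d_j-c)/2\geq(d_2-c)/2$.

\item \textbf{The form of an exact decomposition:} In the second setting, $\Lambda(y)=c-\sum_j(1-y_j)^+$. Concave functions with an affine sum are affine, and increasing functions with a constant sum are constant. So each $\bar\Lambda_i$ is affine on $[0,1]^N$ and constant in $y_j$ on $[1,\infty)$. That is,
\[
\bar\Lambda_i(y)=c_i-\sum_jw_{ij}(1-y_j)^+,\qquad w_{ij}\geq0,\quad\sum_iw_{ij}=1,\quad\sum_ic_i=c.
\]
Suppose that the decomposition is $(\beta,\eps)$-efficient with $\eps<1-\gamma$. Then $w_{ii}>0$ for all $i$. Otherwise, bank $i$ would hold no capital in a Nash allocation for the constant shock $\one-e_i$, and the outcome would be unacceptable because $c<1$.

\item \textbf{An inefficient equilibrium:} Let $t:=\min_ic_i/\sum_jw_{ij}$, and let bank $i$ attain the minimum. Summing over banks gives $t\leq1-\gamma$. Lemma~\ref{lem:basic}(b) at the position $\gamma\one$ gives $t\geq1-\gamma-\eps>0$. For $\mu\in(0,\frac12]$, choose $B\subseteq A$ with $\Pr(B\mid A)=t/(1-\mu)\leq c$. Let $X_i$ equal $0$ on $B$ and $1$ elsewhere. For $k\neq i$, let $X_k$ equal $1-t$ on $A$ and $1$ elsewhere.

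At $Y=X+\mu e_i$, we have $\E[(1-Y_k)^+\mid A]=t$ for every $k$. All banks pass and bank $i$ is critical, so $\mu e_i$ is a Nash allocation. On the other hand, giving $t\mu/(1-\mu)\leq t$ to a single bank $k\neq i$ and nothing to the others leaves a total conditional shortfall of $Nt\leq c$, which is acceptable. Hence
\[
\mu\leq\beta(1-\gamma)\frac{\mu}{1-\mu}+\eps.
\]
If $\beta(1-\gamma)<1$, this fails when first $\mu$ and then $\eps$ are chosen small.\qedhere
\end{itemize}
\end{proof}

The decomposition $\Lambda_i=\pi_{i0}p_i-\gamma\bar p_{i0}$ used by \citet{af2025} is both self-feasible and exact. By the first part of the theorem, in any network with two banks satisfying $d_j>c$, it charges a substantial amount of capital for some shock that needs none. The small gaps in their numerical studies therefore do not reflect a general bound. For their threshold $\gamma=95\%$, the factor in the second part is $20$.

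\section{Conclusion}\label{sec:conclusion}

Bank-by-bank capital requirements can be unique and as cheap as the planner's optimum, up to any prescribed error, for every systemic risk measure of the form considered here. One explicit family of tests achieves this for all shocks and all coherent risk measures. In general, it is necessary to randomize the tests, to give up exact summation, and to accept that a bank may be unable to pass its test without the capital of others.

Several questions remain open. We have no rate of convergence for the best responses, and we expect small $\eps$ to slow them down. For nonlinear spectral risk measures that are not tail measures, we show that the optimal deterministic factor lies in $(1,N-1]$ when $N\geq3$, but we do not determine it. Our deterministic lower bounds do not cover tests that treat assets and capital as separate arguments. Finally, concavity excludes bankruptcy costs, for which a different construction would be needed.

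\appendix

\section{Characterizing the Expectation}\label{app:class}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
The first statement implies the second by Corollary~\ref{cor:main}. For the converse, suppose that $\psi$ is not the identity. Tail risk measures are covered by Theorem~\ref{thm:lower}, so we may assume that $\psi$ is strictly increasing.

Since $\psi(\frac12)>\frac12$, we can choose a small $u>0$ such that, with $h:=(1-u)/2$,
\[
q:=\psi(u+h)-\psi(u)>q':=1-\psi(u+h)>0.
\]
Fix $p\in((q+q')/2,q)$ and put
\[
w:=\psi(u)/2,\qquad a_1=a_2:=1,\qquad a_3:=p/w,\qquad c:=1+3(q+q')/w,\qquad\mu:=\frac1{8\max_ka_k}.
\]
For small $\kappa>0$, let $z:=\one$ and
\[
\Lambda(y):=\min\{a_1y_1,\ a_2y_2,\ a_3y_3,\ \kappa\one^\T(y-z)-c\}.
\]
Suppose that $\Lambda$ has a deterministic $(1+\kappa,\kappa)$-efficient decomposition for arbitrarily small $\kappa$. We derive a contradiction.

For $k\in\{1,2,3\}$ and a \emph{level} $t\in[1,5]$, the \emph{state} $y^k(t)$ of bank $k$ has $k$th coordinate $t/a_k$ and all other coordinates equal to $H$. Here $H=H(\kappa)$ is so large that $\Lambda(y)=a_ky_k$ for all $y\geq0$ within sup-distance one of such a state, and that $\Lambda(z+He_j-\kappa\one)\geq0$ for all $j$. All estimates below are uniform in the levels.

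\begin{itemize}
\item \textbf{Configurations:} As in the proof of Theorem~\ref{thm:lower}, Lemma~\ref{lem:basic}(b) shows that $z\geq b$ and that each $\Lambda_j$ is nonnegative at every state and at $z+He_j$. Let $J:=\{k\mid\Lambda_k(z)<0\}$. For $k\in J$, put $T_k:=c\Lambda_k/|\Lambda_k(z)|$, so that $T_k(z)=\Lambda(z)=-c$.

A \emph{configuration} is a position $Y$ that equals $z$ with positive probability and otherwise takes values among the states, using at most one state of each bank. Its weights are those of \eqref{eq:spectral}, with $z$ first and the states in order of level. Since $\psi$ is a homeomorphism of $[0,1]$, any positive weights summing to one can be realized. A configuration is \emph{separated} if its levels differ by at least $\frac12$.

Banks outside $J$ pass at every configuration. Call $k\in J$ \emph{tight} at $Y$ if all banks pass and $\U(T_k(Y))=0$. A tight bank is critical, by the concavity argument used for Theorem~\ref{thm:lower}. We consider tight banks only at configurations whose states have weights, and hence probabilities, bounded below independently of $\kappa$. For these, adding $O(\kappa)\one$ to the position raises $\U(\Lambda(Y))$ by any required amount of order $\kappa$.

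\item \textbf{Which banks can be tight:} Define the \emph{exposure} $g_j$ as $a_j$ times the weight of the state of bank $j$, and as zero if there is no such state. Let $Y$ be separated, let $k$ be tight, and let $j$ have the largest exposure. Then $\mu e_k$ is a Nash allocation for $Y-\mu e_k$. Passing from $Y$ to $Y-\mu e_k+\mu(g_k/g_j)e_j$ preserves the order of the levels and changes $\U(\Lambda(\cdot))$ by $O(\kappa)$. Efficiency gives $\mu\leq(1+\kappa)\mu g_k/g_j+O(\kappa)$, so
\begin{equation}\label{eq:exposure}
g_k\geq\max_jg_j-O(\kappa).
\end{equation}
The same argument shows that a bank $k>3$ is never tight, even without separation, because its capital affects only the value near $z$.

\item \textbf{A tight test is close to $\Lambda$:} Given a state $y$, take the configuration with values $z$ and $y$ in which the weight $w_0$ of $z$ satisfies $w_0/(1-w_0)=\Lambda(y-\kappa\one)/|\Lambda(z-\kappa\one)|$. All banks pass by Lemma~\ref{lem:basic}(b). Hence $T_k(y)\geq cw_0/(1-w_0)=\Lambda(y)-O(\kappa)$ for every $k\in J$.

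Now let $k$ be tight at a configuration $Y$, and put $Z:=T_k(Y)-\Lambda(Y)\geq-O(\kappa)$. Superadditivity and Lemma~\ref{lem:basic}(a) give $\U(Z)\leq0$. If $A$ is the event of one of the states, then $\U(1_A)=1-\psi(1-\Pr(A))$ is bounded below. Therefore
\begin{equation}\label{eq:close}
T_k(y)=\Lambda(y)+O(\kappa)\quad\text{for every state $y$ of }Y.
\end{equation}
In particular, $T_k$ ranks separated states by their levels.

\item \textbf{Comparing tests:} Let $I\subseteq\{1,2,3\}$, and fix numbers $\nu_l>0$, $l\in I$, that do not depend on $\kappa$. Suppose that $k$ is the only maximizer of $a_l\nu_l$. We claim that, for small $\kappa$ and any states $y^l$ of the banks $l\in I$ with separated levels, we have $k\in J$ and
\begin{equation}\label{eq:linear}
\sum_{l\in I}\nu_l\,(T_j-T_k)(y^l)>0\quad\text{for all }j\in J\setminus\{k\}.
\end{equation}
To see this, give $z$ the weight $w_0$ and give the states weights proportional to $\nu$. All banks pass when $w_0$ is small, whereas the configuration is unacceptable when $w_0>5/(5+c)$. At the largest $w_0$ for which all banks pass, some bank is tight. By \eqref{eq:exposure}, this is bank $k$ and no other. By \eqref{eq:close}, the weighted sum of the values of $T_k$ equals $\U(T_k(Y))=0$. By \eqref{eq:spectral}, that of $T_j$ is at least $\U(T_j(Y))>0$. Subtracting proves \eqref{eq:linear}. In particular, $\{1,2,3\}\subseteq J$.

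Let $D:=T_3-T_1$ and $\Delta:=-wD(y^3(1))$. Taking $I=\{3\}$ in \eqref{eq:linear} shows that $\Delta>0$. Next take the states $y^1(t)$ and $y^3(1)$, with $t\in[2,5]$ and $\nu=(p',w)$. For fixed $p'>p$ we obtain $p'D(y^1(t))>\Delta$, and for fixed $p'<p$ the reverse inequality. Hence $D(y^1(t))=(1+o(1))\Delta/p$ as $\kappa\to0$. Finally, take $y^1(5)$, $y^2(t_2)$, and $y^3(1)$, with $t_2\in[2,4]$ and $\nu=((p+q)/2,q',w)$. This gives
\[
\tfrac12(p+q)D(y^1(5))+q'D(y^2(t_2))>\Delta.
\]
Since $q>(p+q)/2$, we conclude that, for small $\kappa$ and all $t_1,t_2\in[2,4]$,
\begin{equation}\label{eq:never}
qD(y^1(t_1))+q'D(y^2(t_2))+wD(y^3(1))>0.
\end{equation}
The same holds with banks $1$ and $2$ interchanged.

\item \textbf{An inefficient equilibrium:} For $t\in[\frac52,\frac72]$ and $|\sigma|\leq\frac14$, let $Y(t,\sigma)$ take the values $z$, $y^3(1)$, $y^1(t+\sigma)$, and $y^2(t-\sigma)$ with probabilities $\psi^{-1}(w)$, $u-\psi^{-1}(w)$, $h$, and $h$. The weights, in order of level, are $w,w,q,q'$. Thus
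\[
\U(\Lambda(Y(t,\sigma)))=(q+q')(t-3)-(q-q')|\sigma|.
\]
By Lemma~\ref{lem:basic}, all banks pass at $t=\frac72$, and some bank fails for $t<3$. Let $t(\sigma)$ be the least $t$ at which all banks pass. By monotonicity, it is $1$-Lipschitz in $\sigma$. Some bank is tight at $Y:=Y(t(\sigma),\sigma)$.

Bank $3$ is not tight there. If it were, then by \eqref{eq:close}, $T_3$ would rank $z$ first and $y^3(1)$ second. Suppose, by symmetry, that it ranks the state of bank $1$ third. Then $\U(T_3(Y))=0$ is the sum of the values of $T_3$ with weights $w,w,q,q'$ in this order. By \eqref{eq:never}, the corresponding sum for $T_1$ is negative. By \eqref{eq:spectral}, bank $1$ fails, which is a contradiction.

The interval $[-\frac14,\frac14]$ is thus covered by the two closed sets on which banks $1$ and $2$ are tight. At $\sigma=-\frac14$, the configuration is separated with exposures $(q,q',p)$, so only bank $1$ is tight by \eqref{eq:exposure}. At $\sigma=\frac14$, only bank $2$ is tight. Hence both are tight for some $\sigma$, and then $m:=\mu(e_1+e_2)$ is a Nash allocation for $Y-m$. Replacing $m$ by $\mu(q+q')e_3/p$ preserves the order of the levels and changes $\U(\Lambda(\cdot))$ by only $O(\kappa)$. Efficiency therefore requires
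\[
2\mu\leq(1+\kappa)\,\mu\,\frac{q+q'}{p}+O(\kappa).
\]
Since $p>(q+q')/2$, this is false for small $\kappa$.\qedhere
\end{itemize}
\end{proof}

\end{document}
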